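# On the Truncation Factor Needed by the Trigonometric Moment Method for Linear Semi-Infinite Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The trigonometric moment method of Xu, Desai and Yan replaces a linear semi-infinite program in $n$ variables by a semidefinite program built from the Fourier coefficients of its data up to order $K$. Their experiments suggest taking $K\approx 2n$. We determine how $K$ must grow with $n$ for one-sided polynomial approximation of analytic functions, the family containing three of their five test problems. For their cost vector the threshold is $K\asymp n^{3/2}$. If the function has one dominant real pole, the method recovers the fraction $\exp(-cn^3/K^2)+o(1)$ of the approximation error, with an explicit $c$. For a generic analytic cost density there is instead a sharp transition at $K=n^2/(2\pi\ln n)$, below which the semidefinite program is unbounded.

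**Keywords** Semi-Infinite Program · Trigonometric Moment · One-Sided Approximation · Bessel Polynomial

**Mathematics Subject Classification** 90C34 · 42A70 · 41A29

## 1 Introduction

A linear semi-infinite program on an interval becomes a semidefinite program once its coefficient functions are replaced by polynomials. Papp [9] uses algebraic interpolants for this purpose. Xu, Desai and Yan [12] use Fourier partial sums of order $K$, and prove an error bound $O(\ln K/K)$ for each fixed program with Lipschitz data.

The constant in that bound depends on the program, so the bound does not say how to choose $K$ as the number $n$ of variables grows. From experiments with $5\le n\le 8$, the authors of [12] infer that $K\approx2n$ is acceptable. We find the correct asymptotic rule for the main family of programs that they test.

Section 2 states the problem and relates it to earlier work. Section 3 collects two facts about polynomials. Section 4 shows that Fourier truncation acts like a small shrinking of the index set. Section 5 proves the two threshold theorems, Section 6 applies them to the test problems, and Section 7 concludes.

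## 2 Motivation, Contributions, and Notations

Let $\mathcal P_d$ be the space of real polynomials of degree at most $d$. For a function $f$ and a cost density $w>0$, consider
$$(SIP_n)\qquad \min_{p\in\mathcal P_{n-1}}\int_{-1}^1pw\,dt\quad\text{s.t.}\quad p(t)\ge f(t),\ \ \forall t\in[-1,1].$$
The algorithm of [12] reflects each coefficient function to make it even and periodic, and then truncates its Fourier series. On $[-1,1]$ this is the orthogonal projection
$$S_Kg=\frac{\hat g_0}2+\sum_{k=1}^K\hat g_ke_k,\qquad e_k(t)=\cos(\omega_k(1-t)),\quad\omega_k=\frac{\pi k}2,\quad\hat g_k=\int_{-1}^1ge_k\,dt.$$
By the Fejér–Riesz theorem, the resulting semidefinite program is equivalent to
$$(FP_{n,K})\qquad \min_{p\in\mathcal P_{n-1}}\int_{-1}^1pw\,dt\quad\text{s.t.}\quad S_Kp(t)\ge S_Kf(t),\ \ \forall t\in[-1,1].$$

Write $v(\cdot)$ for the optimal value. For analytic $f$, the value $v(SIP_n)$ is exponentially close to $\int fw$, which requires no optimization. What the program computes is the difference between the two. We therefore study
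$$\Theta_{n,K}=\frac{v(FP_{n,K})-\int fw}{v(SIP_n)-\int fw}.$$
For constant $w$ we have $\Theta_{n,K}\ge0=\Theta_{n,0}$.

Our results hold for $f$ with regularly decaying Chebyshev coefficients (condition (b) in Section 5).

1. For constant $w$, we have $\Theta_{n,K}\to1$ exactly when $K/n^{3/2}\to\infty$, and $\Theta_{n,K}\to0$ exactly when $K/n^{3/2}\to0$. Thus $K=2n$ is asymptotically no more accurate than $K=0$. Theorem 5.1 also gives the whole transition.
2. Suppose $w$ is analytic, and the first odd derivative of $w$ that is nonzero at an endpoint has order $q$. Then the threshold is $n^2/(2\pi q\ln n)$. Below it $(FP_{n,K})$ is unbounded, and above it $\Theta_{n,K}\to1$ (Theorem 5.2).

The closest earlier work concerns recovering a polynomial of degree $n$ from $K$ periodic Fourier coefficients. This is stable when $K\gtrsim n^2$ (Hrycak and Gröchenig [7], Adcock and Hansen [1]). Adcock, Hansen and Shadrin [2] showed that its condition number is at least $c^{n^2/K}$ with $c>1$. Both of our thresholds lie in the unstable range, so they cannot be obtained by treating $S_Kp-p$ as a small perturbation. For equispaced grids of $K$ points, the scale $n^{3/2}$ is visible in the classical factor $\prod_{k\le n}(1-k^2/K^2)$ in the squared norms of the discrete Chebyshev polynomials [11, §2.8].

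We borrow three ideas. Fourier coefficients of polynomials are treated as polynomials in the reciprocal frequency, as in [2]. Local models are joined by a Cauchy integral, a scalar version of the Riemann–Hilbert method for discrete orthogonal polynomials [3]. A polynomial extremal problem is replaced in the limit by one in a Hardy space, as in the Carathéodory–Fejér method [6, 10].

**Notations and Symbols.** We put $\mathcal T_K=\operatorname{span}(e_0,\dots,e_K)$ and $Ig(t)=\int_{-1}^tg$. The Chebyshev and Legendre polynomials are $T_j$ and $P_j$. Congruences are modulo 2. Unmarked integrals, norms and orthogonality refer to Lebesgue measure on $[-1,1]$. Positive constants $c,C$ may change from line to line and never depend on the degree or on $K$.

We write $t=\cos\theta$ and $z=e^{i\theta}$ with $0<\theta<\pi$. The unit circle $\mathbb T$ carries normalized measure $dm$, and $H^p_0$ consists of the functions in the Hardy space $H^p$ that vanish at $0$. For $\kappa\ge0$ we use the inner function
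$$E_\kappa(z)=\exp\Big(-\kappa\frac{1+z^2}{1-z^2}\Big),\qquad E_\kappa(e^{i\theta})=e^{-i\kappa\cot\theta}.$$

## 3 The Cosine Coefficients of a Polynomial

Since $e_k(-t)=(-1)^ke_k(t)$, a function with the parity of $j$ has $\hat g_k=0$ unless $k\equiv j$. Two integrations by parts give
$$\hat g_k=\omega_k^{-2}\big(g'(1)-(-1)^kg'(-1)-\widehat{g''}_k\big),\qquad k\ge1.\tag{1}$$

**Lemma 3.1** Let $p\in\mathcal P_j$ have the parity of $j$. For $k\ge1$ with $k\equiv j$,
$$\hat p_k=A_p(\omega_k),\qquad A_p(\omega)=2\sum_{l\ge0}(-1)^lp^{(2l+1)}(1)\,\omega^{-2l-2}.$$
Every real polynomial in $\omega^{-2}$ of degree at most $\lceil j/2\rceil$ without constant term equals $A_p$ for exactly one such $p$ with $\hat p_0=0$.

*Proof* Iterate (1), and note that $p=t^d$ with $d\ge1$ gives exact degree $\lceil d/2\rceil$ in $\omega^{-2}$. ∎

Put $\sigma=j(j+1)/2$, and let
$$y(\zeta)=\sum_{l=0}^jP_j^{(l)}(1)\zeta^l=\sum_{l=0}^j\frac{(j+l)!}{l!\,(j-l)!}\Big(\frac\zeta2\Big)^l$$
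be the Bessel polynomial of degree $j$.

**Lemma 3.2** For each fixed $C_0$, the following hold uniformly as $j\to\infty$:

(a) $y'(\zeta)/y(\zeta)=\sigma+O(j^{3/2})$ for $|\zeta|\le C_0j^{-5/4}$;

(b) $|y(iu)|\le C$ and $|y'(iu)|\le C\sigma$ for real $u$ with $|u|\le C_0j^{-5/4}$;

(c) $y(\zeta)=(1+o(1))e^{\sigma\zeta}$ for $|\zeta|\le C_0j^{-3/2}$.

*Proof* We have $y(\zeta)=j!(-\zeta/2)^jL_j^{(-2j-1)}(2/\zeta)$. The Laguerre polynomials with this parameter satisfy
$$xL_k=-(k+1)L_{k+1}-2(j-k)L_k+(2j+1-k)L_{k-1}.$$
So the zeros of $L_j$ are eigenvalues of a matrix whose absolute row sums are at most $4j+2$. Hence $y(\zeta)=\prod_{l=1}^j(1+a_l\zeta)$ with $|a_l|\le3j$. The first coefficients of $y$ are $1,\sigma,\sigma(\sigma-1)/2$, and therefore
$$\log y(\zeta)=\sigma\zeta-\frac\sigma2\zeta^2+\sum_{l\ge3}c_l\zeta^l,\qquad c_l\in\mathbb R,\quad|c_l|\le j(3j)^l.$$
This gives (a) and (c). Only even powers contribute to $\log|y(iu)|$, which together with (a) gives (b). ∎

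## 4 Transforming the Fourier Truncation into a Shrinking of the Index Set

In this section $j\to\infty$ and $K\ge c_0j^{3/2}$ for a fixed $c_0>0$. All estimates are uniform in such $K$. Set
$$W=\frac\pi2\Big(K+\frac12\Big),\qquad\delta=\frac\sigma{2W^2},\qquad\beta=1-\delta,\qquad\mathcal K=\{1\le k\le K:\ k\equiv j\}.$$
Let $\chi(t)=P_j(t/\beta)$ for $|t|\le\beta$, and $\chi(t)=0$ otherwise. For $\omega\neq0$, and for $0<|\omega|\le W$ in the case of $Y$, define
$$X(\omega)=e^{-i\delta\omega}y\Big(\frac i{\beta\omega}\Big),\qquad Y(\omega)=y\Big(\frac{is}\omega\Big),\qquad s=\sqrt{1-\omega^2/W^2}.$$
All square roots are principal. Write $[X](\omega)=e^{i\omega}X(\omega)-(-1)^je^{-i\omega}X(-\omega)$, and define $[Y]$ and $[1]$ in the same way. Integration by parts gives
$$\int\chi(t)e^{i\omega t}dt=\frac{[X](\omega)}{i\omega},\qquad\hat\chi_k=\frac{X(\omega_k)-X(-\omega_k)}{i\omega_k}\quad(k\equiv j,\ k\ge1).\tag2$$
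In particular, $[X]$ is entire and vanishes to order $j+1$ at $0$. The zeros of $[1]$ are the points $\pm\omega_k$ with $k\equiv j$.

For a radius $\rho<W$, define
$$A^\circ=\begin{cases}\dfrac{X(\omega)-X(-\omega)}{i\omega},&|\omega|<\rho,\\[2mm]\dfrac{Y(\omega)-Y(-\omega)}{i\omega s},&|\omega|>\rho,\end{cases}\qquad
B^\circ=\begin{cases}[X]/[1],&|\omega|<\rho,\\ [Y]/[1],&\rho<|\omega|<W,\\ y\big(-\sqrt{W^{-2}-\omega^{-2}}\big),&|\omega|>W.\end{cases}$$
Since $(s/\omega)^2=\omega^{-2}-W^{-2}$, the second expression for $A^\circ$ is a polynomial in $\omega^{-2}$ without constant term. It thus makes sense for all $\omega\ne0$. Both $A^\circ$ and $B^\circ$ are even, and real on the real axis.

**Lemma 4.1** There are $\rho\asymp j^{5/4}$ and even functions $\Gamma_1,\Gamma_2$, real on the real axis, with the following properties.

(a) $\Gamma_1$ is analytic off $|\omega|=\rho$, and $\Gamma_2$ is analytic off $|\omega|=\rho$ and $|\omega|=W$. Each vanishes at $\infty$ and is uniformly $o(1)$ at distance at least $1/2$ from its circles. The points $\omega_k$ lie at such a distance.

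(b) $A=A^\circ e^{\Gamma_1}$ is a polynomial in $\omega^{-2}$ of degree at most $\lceil j/2\rceil$ without constant term.

(c) $B=B^\circ e^{\Gamma_2}$ is rational, finite at $\infty$, and vanishes to order $2\lceil j/2\rceil$ at $0$. Its poles are simple and lie among $\pm\omega_k$, $k\in\mathcal K$.

*Proof* We show that neighbouring models nearly agree on each circle, and then remove the jumps.

*The circle $|\omega|=\rho$.* For $|\omega|\asymp j^{5/4}$,
$$\frac{is}\omega-\frac i{\beta\omega}=-\frac{i\omega}{2W^2}+O(j^{-9/4})=O(j^{-7/4}).$$
Lemma 3.2(a) and the choice of $\delta$ therefore give
$$Y(\omega)=X(\omega)\big(1+O(j^{-1/4})\big).\tag3$$
We must choose $\rho$ so that no cancellation occurs in the differences defining $A^\circ$ and $B^\circ$.

Write $X(\omega)/X(-\omega)=e^{2i\varphi(\omega)}$, with $\varphi$ odd and real on the real axis. By Lemma 3.2(a), $\varphi'=-(1+o(1))\sigma/\omega^2$, which has modulus $\asymp j^{-1/2}$. Hence $\varphi\in\frac\pi2+\pi\mathbb Z$ at some point of $[j^{5/4},2j^{5/4}]$. Let $\rho$ be a nearest point of $\frac\pi4+\frac\pi2\mathbb Z$.

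Let $\Phi$ be either $\varphi$ or $\omega+\varphi+j\pi/2$. Then $\operatorname{dist}(\Phi(\rho),\pi\mathbb Z)\ge\pi/4-o(1)$. For $\omega=\rho e^{ia}$ with $|a|\le\pi/2$, integrating $\Phi'$ along the arc gives
$$\Phi(\omega)-\Phi(\rho)=L\big(e^{\mp ia}-1+o(1)|a|\big),$$
where $L=\sigma/\rho$ in the first case and $L=\rho$ in the second. Thus $|\operatorname{Im}\Phi(\omega)|\ge\frac12|\Phi(\omega)-\Phi(\rho)|$. It follows that $\operatorname{dist}(\Phi(\omega),\pi\mathbb Z)\ge c$, and so $|e^{2i\Phi}-1|\ge c(1+|e^{2i\Phi}|)$.

Combine this with (3), with $s=1+O(j^{-1/2})$, and with evenness. For both $A^\circ$ and $B^\circ$, the ratio of the two models is $1+O(j^{-1/4})$ on the whole circle.

*The circle $|\omega|=W$.* On its upper half we have $\sqrt{W^{-2}-\omega^{-2}}=is/\omega$, as one checks at $\omega=iW$. The ratio of the middle model of $B^\circ$ to the outer one is therefore
$$1+\frac{e^{2i\omega}}{e^{2i\omega}-(-1)^j}\Big(\frac{Y(\omega)}{Y(-\omega)}-1\Big).$$
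The denominator $e^{2i\omega}-(-1)^j$ is bounded away from zero by the choice of $W$. Here $|s|^2=2\operatorname{Im}\omega/W$, so
$$\log\frac{Y(\omega)}{Y(-\omega)}=O(\sigma|s|/W)=O\big(j^{-1/4}\sqrt{\operatorname{Im}\omega}\big).$$
On the whole circle the ratio is thus $1+O(j^{-1/4}e^{-|\operatorname{Im}\omega|})$. It equals $1$ at $\pm W$ and is Hölder continuous.

*Removing the jumps.* On each circle let $G$ be the principal logarithm of the exterior model divided by the interior model. Define $\Gamma_1$ and $\Gamma_2$ as
$$\frac1{2\pi i}\oint\frac{G(\zeta)}{\zeta-\omega}\,d\zeta$$
over the circles of $A^\circ$ and $B^\circ$, respectively. At distance at least $1/2$, the first circle contributes $O(j^{-1/4}\ln j)$ and the second $O(j^{-1/4})$. The symmetries are inherited from $G$. This proves (a).

By the Plemelj formula, $A$ and $B$ are continuous across the circles, hence analytic across them. They are therefore rational. Their behaviour at $0$, at $\infty$ and at the poles is that of the models, which proves (b) and (c). ∎

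For $k\in\mathcal K$ put $b_k=(2/\omega_k)\operatorname{Res}_{\omega_k}B$. From (2) and Lemma 3.2(b),
$$\begin{aligned}&A(\omega_k)=\hat\chi_ke^{\Gamma_1(\omega_k)},&&b_k=\hat\chi_ke^{\Gamma_2(\omega_k)}&&(\omega_k<\rho),\\&|A(\omega_k)|\le C,&&|b_k|\le C/\omega_k&&(\omega_k>\rho).\end{aligned}\tag4$$

We shall damp the frequencies above $\rho$ by repeated integration. For fixed $m\ge1$,
$$I^mP_j=(-1)^m\frac{(j-m)!}{2^mj!}(1-t^2)^mP_{j-m}^{(m,m)}.$$
Also $I^m\chi(t)=\beta^m(I^mP_j)(t/\beta)$ on $[-\beta,\beta]$, and $I^m\chi=0$ elsewhere. The bound [11, Theorem 7.32.2] for Jacobi polynomials gives
$$|I^m\chi(\cos\theta)|\le Cj^{-m-1/2}\sin^{m-1/2}\theta.\tag5$$

Suppose that $j^3/(\pi K)^2\to\kappa$, so that $j\delta\to\kappa$. On compact subsets of $(0,\pi)$ we have $\arccos(\beta^{-1}\cos\theta)=\theta-\delta\cot\theta+O(\delta^2)$. Darboux's formula [11, Theorem 8.21.8] then gives
$$j^{m+1/2}I^m\chi(\cos\theta)=\sqrt{\tfrac2\pi}\,\sin^{m-1/2}\theta\,\cos\Big((j+\tfrac12)\theta-\tfrac\pi4+\tfrac{m\pi}2-\kappa\cot\theta\Big)+o(1).$$
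By (5), this is uniform on all of $(0,\pi)$. Put $\nu_j=\frac12\sqrt{\pi j}\,(2j)^{16}$ and $U_j=\nu_jI^{16}\chi$. Taking $m=16$ and $m=15$, we obtain uniformly
$$U_j=\operatorname{Re}(z^jE_\kappa\alpha)+o(1),\qquad\frac{U_j'}j=\frac{\operatorname{Im}(z^jE_\kappa\alpha)}{\sin\theta}+o(1),\tag6$$
where
$$\alpha=z^{16}(1-\bar z^2)^{31/2}=\frac{\bar z^{16}(1-z^2)^{33/2}}{2\sin\theta}.\tag7$$

The next lemma lets us use $U_j$ both in $(FP_{n,K})$ and in its dual.

**Lemma 4.2** There are $r_j\in\mathcal P_{j+16}$ and $\phi_j\in\mathcal T_K$, with $\phi_j\perp\mathcal P_{j-17}$, such that both $g=S_Kr_j$ and $g=\phi_j$ satisfy
$$\|g-U_j\|_\infty+j^{-1}\|g'-U_j'\|_\infty\to0.$$

*Proof* By Lemma 3.1, choose $r_j$ of mean zero with $A_{r_j}=\nu_j\omega^{-16}A$. Put $\phi_j=\nu_j\sum_{k\in\mathcal K}\omega_k^{-16}b_ke_k$.

Let $p\in\mathcal P_{j-18}$ have the parity of $j$. Then $\omega^{-17}A_pB$ is odd, regular at $0$, and $O(\omega^{-2})$ at infinity. Its residues sum to zero, which says that $\int p\phi_j=0$. Polynomials of the other parity are automatically orthogonal to $\phi_j$.

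In both cases $g=\nu_j\sum_{k\ge1}\omega_k^{-16}c_ke_k$, where $c_k=0$ off $\mathcal K$ and $c_k$ obeys (4) on $\mathcal K$. Let $\sum_{l=0}^6\gamma_l\omega^{2l}$ be the Taylor polynomial at $0$ of $e^{\Gamma_1}$ or $e^{\Gamma_2}$, as appropriate. Cauchy's estimates give $\gamma_0=1+o(1)$ and $|\gamma_l|\le C\rho^{-2l}$. Since $|\hat\chi_k|\le2$, we have for every $k\ge1$
$$\Big|c_k-\hat\chi_k\sum_{l=0}^6\gamma_l\omega_k^{2l}\Big|\le C\min\{(\omega_k/\rho)^{14},(\omega_k/\rho)^{12}\}.$$
These differences contribute $O(\nu_j\rho^{-14}\ln j)=o(1)$ to $g$ in the $C^1$ norm. By (1), the rest of $g$ is
$$\nu_j\sum_{l=0}^6(-1)^l\gamma_lI^{16-2l}\chi.$$
The term $l=0$ is $\gamma_0U_j$. By (5), the $l$th term is $O((j/\rho)^{2l})$ in the stated norm. ∎

The same construction controls the part of the objective that the constraints do not see.

**Lemma 4.3** If $N$ is large, $K\ge c_0N^{3/2}$ and $p\in\mathcal P_N$, then
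$$\Big|\int(p-S_Kp)w\Big|\le\varepsilon_{N,K}\|S_Kp\|_1,\qquad\varepsilon_{N,K}=C(\ln K)\,e^{N^2/(\pi K)}\sum_{m>K}|\hat w_m|.$$

*Proof* Fix $m>K$ and take $j\in\{N-1,N\}$ with $j\equiv m$. Let $\tilde p$ be the part of $p$ with this parity. The function $A_{\tilde p}B$ is regular at $0$ and vanishes at $\infty$. Its partial fraction expansion gives
$$\hat p_mB(\omega_m)=\sum_{k\in\mathcal K}\hat p_k\frac{\omega_k^2b_k}{\omega_m^2-\omega_k^2}.$$
By (4), the fractions with $\omega_k>\rho$ have absolute sum $O(\ln K)$. By Cauchy–Schwarz and $\|\chi\|_2=O(j^{-1/2})$, the others have absolute sum $O(W^{-2}\rho^{5/2}j^{-1/2})=o(1)$.

Lemma 3.2(c) gives $B(\omega_m)\ge\frac12e^{-\sigma/W}$, and $\sigma/W\le N^2/(\pi K)+o(1)$. Finally, $|\hat p_k|\le\|S_Kp\|_1$ for $k\le K$, and $\int(p-S_Kp)w=\sum_{m>K}\hat p_m\hat w_m$. ∎

## 5 Error Analysis and the Choice of the Truncation Factor

We work under two conditions.

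**(a)** The density $w$ is positive and real-analytic on $[-1,1]$.

**(b)** The function $f=\sum f_jT_j$ is not a polynomial, and for some $\lambda<1$ its tails $\eta_n=\sum_{j\ge n}|f_j|$ are finite and satisfy $\eta_{n+l}\le C\lambda^l\eta_n$ for all $n,l\ge0$.

Let $q$ be the least odd integer with $w^{(q)}(1)\ne0$ or $w^{(q)}(-1)\ne0$. Put $q=\infty$ if there is none, as for constant $w$. If $q=\infty$, the periodic extension of $w$ by reflection is analytic, so $|\hat w_k|\le Ce^{-ck}$. If $q<\infty$, then (1) gives
$$\hat w_k=(-1)^{(q-1)/2}\big(w^{(q)}(1)-(-1)^kw^{(q)}(-1)\big)\omega_k^{-q-1}+O(k^{-q-3}).\tag8$$

Put $d_j=f_j+f_{j+2}+\cdots$ and $\psi_n(z)=\eta_n^{-1}\sum_{l\ge0}d_{n+l}z^l$. Then $f=p_0+\eta_ng_n$, where $p_0\in\mathcal P_{n-1}$ and
$$g_n=\eta_n^{-1}\sum_{j\ge n}d_j(T_j-T_{j-2})=\operatorname{Re}\big(z^n(1-\bar z^2)\psi_n\big).$$
The $l$th coefficient of $\psi_n$ is $O(\lambda^l)$. Since $f_j=d_j-d_{j+2}$, the absolute values of the coefficients sum to at least $1/2$. Hence every subsequence of $(\psi_n)$ has a further subsequence that converges uniformly near the closed unit disc to some $\psi\not\equiv0$.

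We also have $(T_j-T_{j-2})'=2(j-2)\cos((j-1)\theta)+2\sin(j\theta)/\sin\theta$. Along such a subsequence, therefore,
$$|g_n'|\le Cn,\qquad g_n'/n-2\operatorname{Re}(z^{n-1}\psi)\to0\ \text{ pointwise on }(0,\pi).\tag9$$

Let $\Omega$ be the outer function with $|\Omega(e^{i\theta})|=w(\cos\theta)$ and $\Omega(0)>0$. It is analytic and zero-free on the closed disc. With $V=(1-z^2)^2\Omega$, define
$$M(\psi,\kappa)=\frac\pi2\min_{h\in H^1_0}\|\bar\psi E_\kappa V-h\|_{L^1(\mathbb T)}=\frac\pi2\max_{\|b\|_{H^\infty}\le1}\operatorname{Re}\int_{\mathbb T}\bar\psi E_\kappa Vb\,dm.\tag{10}$$
The equality and the attainment of both extrema are the standard duality for Hardy spaces [5, Chapter 8]. By symmetrization, $h$ and $b$ may be taken to have real coefficients.

**Lemma 5.1** For $0<\kappa<\infty$ we have $0<M(\psi,\kappa)<M(\psi,0)$.

*Proof* On $\mathbb T$ we have $\bar\psi=\Psi$, where $\Psi(z)=\psi(1/z)$ is analytic for $|z|>\lambda$, including at $\infty$.

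Suppose $M(\psi,\kappa)=0$. Then $\Psi E_\kappa V=h\in H^1_0$ on $\mathbb T$, and hence in $\lambda<|z|<1$. The quotient $h/(E_\kappa V)$ extends $\Psi$ analytically to the whole sphere, with value $0$ at the origin. So $\psi\equiv0$, a contradiction.

The second formula in (10) gives $M(\psi,\kappa)\le M(\psi,0)$. Suppose equality holds. Let $h$ be optimal for $M(\psi,0)$ and $b$ be optimal for $M(\psi,\kappa)$. Then $Z=(\Psi V-h)E_\kappa b$ satisfies
$$\operatorname{Re}\int_{\mathbb T} Z\,dm=\|\Psi V-h\|_{L^1(\mathbb T)}>0,$$
which forces $Z\ge0$ almost everywhere on $\mathbb T$. The function $Z$ attains its boundary values in $L^1$, so it continues analytically across $\mathbb T$ by reflection. But $|Z(x)|\le CE_\kappa(x)/(1-x)$ decays faster than every power of $1-x$ as $x\uparrow1$. Hence $Z\equiv0$, again a contradiction. ∎

We first treat the program in which the objective is truncated too:
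$$D_{n,K}=\inf\Big\{\int S_K(p-f)\,w:\ p\in\mathcal P_{n-1},\ S_K(p-f)\ge0\Big\}.$$

**Lemma 5.2** Suppose that $\psi_n\to\psi$ and $n^3/(\pi K)^2\to\kappa<\infty$ along a sequence of pairs $(n,K)$ with $n\to\infty$. Then
$$\frac{D_{n,K}}{\eta_n}\to M(\psi,\kappa),\qquad\frac{v(SIP_n)-\int fw}{\eta_n}\to M(\psi,0).$$

*Proof* *Upper bound.* Fix $h\in\mathcal H:=z(1-z^2)^{29/2}\mathbb R[z]$. By Lemma 4.2, (6) and (7), there is a fixed linear combination $r\in\mathcal P_{n-1}$ of $r_{n-17},r_{n-18},\dots$ such that, uniformly,
$$R_n:=g_n-S_Kr=\operatorname{Re}\big(z^n(1-\bar z^2)(\psi-E_\kappa\bar h)\big)+o(1).\tag{11}$$
For later use, the derivative estimates in (6) and (9) also give
$$\limsup\big(\|R_n\|_2+\|R_n'\|_2/n\big)\le C\|\bar\psi E_\kappa-h\|_{L^2(\mathbb T)}\tag{12}$$
with an absolute constant $C$.

The function $F=|1-z^2|\,|\bar\psi E_\kappa-h|$ extends continuously to $t\in[-1,1]$. Fix a polynomial $Q>F$ and put $p=p_0+\eta_n(r+Q)$. The classical bound for Lipschitz functions [8] gives $\|S_Kg_n-g_n\|_\infty=O(n\ln K/K)=o(1)$. Hence
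$$S_K(p-f)/\eta_n=Q-R_n+o(1),$$
and this is positive for large $n$. By the Riemann–Lebesgue lemma, $\int R_nw\to0$. Letting $Q$ tend to $F$, we get
$$\limsup D_{n,K}/\eta_n\le\int Fw=\frac\pi2\|V(\bar\psi E_\kappa-h)\|_{L^1(\mathbb T)}.$$
By Beurling's theorem [5, Chapter 7], the polynomial multiples of a bounded outer function are dense in $H^2$, and hence in $H^1$. So the infimum of the right side over $h\in\mathcal H$ is $M(\psi,\kappa)$.

*Lower bound.* Suppose that $\phi\in\mathcal T_K$, $\phi\perp\mathcal P_{n-1}$ and $w+\phi\ge0$. For feasible $p$,
$$0\le\int S_K(p-f)(w+\phi)=\int S_K(p-f)\,w-\eta_n\int g_n\phi.$$
Thus $D_{n,K}\ge\eta_n\int g_n\phi$. We construct such a $\phi$.

Fix $b$ with $\|b\|_{H^\infty}<1$ and $b\Omega\in(1-z^2)^{31/2}\mathbb R[z]$. Put
$$\xi=z^nE_\kappa b\,\frac{(1-z^2)\Omega}{2w\sin\theta}.$$
Then $|\xi|=|b|$, and
$$w+2\sum_{l\ge1}\operatorname{Re}(w\xi^l)=w\operatorname{Re}\frac{1+\xi}{1-\xi}\ge c>0.$$
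The series converges uniformly in $n$ and $\theta$. We approximate its terms by elements of $\mathcal T_K$ orthogonal to $\mathcal P_{n-1}$.

By Lemma 4.2, (6) and (7), $\operatorname{Re}(w\xi)$ is a fixed linear combination of $\phi_{n+16},\phi_{n+17},\dots$, up to a uniform $o(1)$.

For $l\ge2$, write $w\xi^l=z^{ln}\Xi_l$. The function $\Xi_l$ is independent of $n$, continuous on $(0,\pi)$, and tends to $0$ at both ends. It is a uniform limit of functions $E_{l^3\kappa}\alpha\Pi$, with $\Pi$ a real Laurent polynomial. To see this, cut $\Xi_l$ off near the ends, divide by $E_{l^3\kappa}\alpha$, extend to $\mathbb T$ by conjugate symmetry, and apply Fejér's theorem. Hence, for large $n$, fixed finite combinations of the $\phi_{ln+m}$, $m\in\mathbb Z$, approximate $\operatorname{Re}(w\xi^l)$ to any prescribed accuracy.

For each small $\epsilon>0$ and all large $n$, we thus obtain an admissible $\phi$ uniformly within $\epsilon$ of $2\sum_l\operatorname{Re}(w\xi^l)$. Apply the Riemann–Lebesgue lemma and let $\epsilon\to0$. This gives
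$$\liminf D_{n,K}/\eta_n\ge\frac\pi2\int_{\mathbb T}\bar\psi E_\kappa Vb\,dm.$$
Now let $b_*$ be a maximizer in (10) with real coefficients. As $a\uparrow1$, the functions
$$a\,b_*(az)\Big(\frac{1-z^2}{2-a-z^2}\Big)^{31/2}$$
have norm less than $1$ and converge almost everywhere on $\mathbb T$ to $b_*$. Each is a uniform limit of functions $b$ of the kind used above. This proves the first limit.

The second limit has the same proof, with $S_K$ replaced by the identity, no restriction on the frequencies of $\phi$, $\beta=1$, $\kappa=0$ and $r_j=\phi_j=U_j$. ∎

**Lemma 5.3** Let $N=n+\lceil\sqrt n\,\rceil$. If the hypotheses of Lemma 5.2 hold and $\varepsilon_{N,K}\to0$, then $\Theta_{n,K}\to M(\psi,\kappa)/M(\psi,0)$.

*Proof* By (b), the Chebyshev partial sum $f^N\in\mathcal P_N$ satisfies $\|f-f^N\|_2=o(\eta_n)$. Apply Lemma 4.3 to $p-f^N$. Uniformly in $p\in\mathcal P_{n-1}$,
$$\Big|\int(p-f)w-\int S_K(p-f)\,w\Big|\le\varepsilon_{N,K}\|S_K(p-f)\|_1+o(\eta_n).$$
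For feasible $p$ we have $\|S_K(p-f)\|_1\le C\int S_K(p-f)\,w$. Hence $v(FP_{n,K})-\int fw=(1+o(1))D_{n,K}+o(\eta_n)$, and Lemma 5.2 applies. ∎

We can now prove the two main results.

**Theorem 5.1** Suppose that (a) and (b) hold and that $q=\infty$. Let $n\to\infty$ and $K=K(n)\ge1$.

(i) If $\psi_n\to\psi$ and $n^3/(\pi K)^2\to\kappa<\infty$ along a subsequence, then $\Theta_{n,K}\to M(\psi,\kappa)/M(\psi,0)$ along it.

(ii) $\Theta_{n,K}\to1$ if and only if $K/n^{3/2}\to\infty$.

(iii) $\max\{\Theta_{n,K},0\}\to0$ if and only if $K/n^{3/2}\to0$.

(iv) If $f_{j+1}/f_j\to z_0\in(-1,1)$, then, uniformly in $K\ge1$,
$$\max\{\Theta_{n,K},0\}=\exp\Big(-\frac{1+z_0^2}{1-z_0^2}\cdot\frac{n^3}{\pi^2K^2}\Big)+o(1).$$

*Proof* For $K\ge cn^{3/2}$ we have $\varepsilon_{N,K}\le C(\ln K)e^{C\sqrt n-cK}\to0$. So (i) follows from Lemma 5.3.

Next we show that $\limsup\Theta_{n,K}\le0$ if $K/n^{3/2}\to0$. We may assume that $\psi_n\to\psi$. Fix $\kappa>0$ and $h\in\mathcal H$, and put $K_0=\lceil n^{3/2}/(\pi\sqrt\kappa)\rceil$. Take $r$ and $R_n=g_n-S_{K_0}r$ as in (11), with $K_0$ in place of $K$.

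Eventually $K\le K_0$, so $u:=S_K(g_n-r)=S_KR_n$. Bessel's inequality for cosine and sine series gives $\|u\|_2\le\|R_n\|_2$ and $\|u'\|_2\le\|R_n'\|_2$.

Let $m=\lfloor n/10\rfloor$. We claim that there is $u^+\in\mathcal T_{\min(K,m)}$ with
$$u^+\ge u,\qquad\|u^+\|_1\le C(\|u\|_1+\|u'\|_1/n).$$
If $K\le m$, take $u^+=u$. Otherwise use the variable $x=\pi(1-t)/2$, and split $[0,\pi]$ into $m$ equal intervals $J_i$ with midpoints $x_i$. Take
$$u^+=3\sum_i\big(\max_{J_i}|u|\big)\big(k_m(x-x_i)+k_m(x+x_i)\big),\qquad k_m(x)=\Big(\frac{\sin(mx/2)}{m\sin(x/2)}\Big)^2.$$
The claim follows because $k_m\ge4/\pi^2$ on $|x|\le\pi/m$, its integral over a period is $2\pi/m$, and $\max_{J_i}|u|$ is at most the mean of $|u|$ on $J_i$ plus the variation of $u$ there.

Let $Q\in\mathcal P_{n-1}$ be the Taylor polynomial of $u^+$ at $t=0$. By Bernstein's inequality,
$$\|Q-u^+\|_\infty\le Cn\|u^+\|_1\frac{(\pi n/20)^n}{n!}.$$
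This is exponentially small, and so is $\|S_K(Q-u^+)\|_\infty$. Hence $p=p_0+\eta_n(r+Q+1/n)$ is feasible for large $n$. Lemma 4.3 gives $\int(r-S_{K_0}r)w\to0$, so
$$\eta_n^{-1}\int(p-f)w=\int(u^+-R_n)w+o(1).$$
By (12), $\limsup\Theta_{n,K}\le C\|\bar\psi E_\kappa-h\|_{L^2(\mathbb T)}$, with $C$ independent of $\kappa$ and $h$.

By Beurling's theorem, the infimum of this norm over $\mathcal H$ is the norm of the part of $\bar\psi E_\kappa$ with nonpositive frequencies. Write $\psi=\sum\psi^{(l)}z^l$ and $E_\kappa=\sum E_\kappa^{(k)}z^k$. That norm is at most
$$\sum_l|\psi^{(l)}|\Big(\sum_{k\le l}|E_\kappa^{(k)}|^2\Big)^{1/2}.$$
Each bracket is at most $1$ and tends to $0$ as $\kappa\to\infty$. So the sum tends to $0$, and $\limsup\Theta_{n,K}\le0$.

Every sequence of pairs has a subsequence on which $\psi_n$ converges and $n^3/(\pi K)^2$ has a limit in $[0,\infty]$. Hence (ii) and (iii) follow from (i), Lemma 5.1 and the bound just proved.

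In (iv), $d_{j+1}/d_j\to z_0$, so every limit $\psi$ is a nonzero real multiple of $1/(1-z_0z)$. Cauchy's formula in (10) gives $M(\psi,\kappa)=E_\kappa(z_0)M(\psi,0)$. The same subsequence argument gives the uniform statement. ∎

**Theorem 5.2** Suppose that (a) and (b) hold and that $q<\infty$. Fix $0<\epsilon<1$ and put
$$K^*=\frac{n^2}{2\pi q\ln n}.$$

(i) $\Theta_{n,K}\to1$ uniformly for $K\ge(1+\epsilon)K^*$.

(ii) For large $n$, we have $v(FP_{n,K})=-\infty$ for every $K\le(1-\epsilon)K^*$.

*Proof* (i) By (8), $\varepsilon_{N,K}\le C(\ln K)K^{-q}e^{N^2/(\pi K)}$. This bound decreases in $K$, so it is at most $n^{-2q+2q/(1+\epsilon)+o(1)}\to0$. Apply Lemma 5.3 with $\kappa=0$ along subsequences.

(ii) Large constants are feasible. It therefore suffices to find $p\in\mathcal P_{n-1}$ with $S_Kp\ge0$ and $\int pw<0$. We first construct a polynomial $r$ with small partial sums and very negative cost, and then add a cheap majorant.

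Choose $j\in\{n-2,n-1\}$ so that the leading coefficient in (8) is nonzero for $k\equiv j$. Apply Lemma 4.1 with truncation factor $K_0=\lfloor(1-\epsilon)K^*\rfloor$, and put
$$\Lambda=\frac\sigma W=(1+o(1))\frac{2q\ln n}{1-\epsilon},\qquad x^2=\sigma^2(\omega^{-2}-W^{-2}),\qquad H(x)=\frac{y(ix/\sigma)-y(-ix/\sigma)}{2ix}.$$
Then $A=2\sigma\omega^{-2}H(x)e^{\Gamma_1}$ for $|\omega|>\rho$. By Lemma 3.2(c), $H(x)\to\sin x/x$ locally uniformly in $\mathbb C$. So $H$ has real zeros $x_l\to l\pi$ for $l=1,2,3$. They correspond to $\omega\sim W$, and are therefore zeros of $A$. By Lemma 3.1 there is $r\in\mathcal P_j$ of mean zero with
$$A_r=\frac{W^2}{2\sigma}\,A\prod_{l=1}^3(1-x^2/x_l^2)^{-1}.$$
For $|\omega|>\rho$ this reads
$$A_r=\tilde H(x)e^{\Gamma_1},\qquad\tilde H(x)=(1+x^2/\Lambda^2)H(x)\prod_{l=1}^3(1-x^2/x_l^2)^{-1}.$$

*Partial sums of $r$.* For $0\le x\le\sigma/\rho$ we have $|\tilde H|+|\tilde H'|\le C(1+x)^{-5}$. This follows from locally uniform convergence when $x\le4\pi$, and from Lemma 3.2(b) otherwise. Lemma 4.1(a) gives $\Gamma_1'(\omega)=O(\rho/\omega^2)$ for $\omega\ge2\rho$. By (4),
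$$\sum_{\omega_k\le2\rho}|\hat r_k|\le C\rho\sigma(\rho/\sigma)^6=o(1).$$
Thus the sequence $(\hat r_k)_{k\in\mathcal K}$ has supremum and total variation $O(1)$. The partial sums of $\sum_{k\equiv j}e_k(t)$ are $O(1/(1-t^2))$. Summation by parts gives
$$|S_Kr(t)|\le C\min\{K,(1-t^2)^{-1}\}\qquad(K\le K_0).\tag{13}$$

*Cost of $r$.* In $\int rw=\sum_{k\ge1}\hat r_k\hat w_k$, the terms with $k\le K_0$ contribute $O(1)$. For $k>K_0$ with $k\equiv j$, the number $x$ is purely imaginary and $|x|<\Lambda$. Then $\hat r_k>0$, because $y$ has positive coefficients. By (8), all these terms $\hat r_k\hat w_k$ have the same sign.

If also $W\ln n\le\omega_k\le2W\ln n$, then $|x|=\Lambda-o(1)$, and Lemma 3.2(c) gives $\hat r_k\ge e^\Lambda(\ln n)^{-C}$. Hence, for large $n$,
$$\Big|\int rw\Big|\ge e^\Lambda W^{-q}(\ln n)^{-C}-C\ge n^\epsilon.$$
After a change of sign, $\int rw\le-n^\epsilon$.

*The majorant.* If $K\le\ln^4n$, then $p=r+CK$ suffices by (13). Otherwise put $\tau=(\ln^4n)/K<1$ and $\gamma(t)=(1-t^2+\tau)^{-1}$. The bound $|\sum_{k>K}k^{-1}\sin ka|\le C/(1+K|a|)$ for $|a|\le\pi$ gives
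$$|S_K\gamma(t)-\gamma(t)|\le C\int_{-1}^1\frac{|\gamma'(t')|}{1+K|t-t'|}\,dt'.$$
Where $\gamma(t')\le2\gamma(t)$, we have $|\gamma'(t')|\le8\gamma(t)/\tau$. Elsewhere $|t-t'|\ge1/(4\gamma(t))$, and we use $\int|\gamma'|\le2/\tau$. Therefore
$$|S_K\gamma-\gamma|\le C\frac{\ln K}{K\tau}\,\gamma=o(1)\,\gamma.$$

The function $\gamma$ is analytic and $O(1/\tau)$ in the Bernstein ellipse with parameter $1+c\sqrt\tau$. Its Chebyshev partial sum $Q\in\mathcal P_{n-1}$ thus has uniform error at most $n^Ce^{-cn\sqrt\tau}\le n^Ce^{-c\ln^2n}$. Consequently $S_KQ\ge\gamma/2$ and $\int Qw=O(\ln n)$.

By (13), $|S_Kr|\le CK\tau\gamma=C(\ln^4n)\gamma$. So $p=r+2C(\ln^4n)Q$ satisfies $S_Kp\ge0$ and $\int pw\le-n^\epsilon+O(\ln^5n)<0$. ∎

**Remark** Part (ii) does not use condition (b). It holds for every continuous $f$.

## 6 Results for the Test Problems

Examples 1, 3 and 4 of [12] have the cost vector $c_j=1/j$. After an affine change of the index, they are instances of $(SIP_n)$ with constant $w$. We let $n$ grow in each.

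If a simple pole $a>1$ is the only singularity of $f$ in the closed ellipse through $a$ with foci $\pm1$, then $f_{j+1}/f_j\to z_0=a-\sqrt{a^2-1}$. In that case (b) holds and $(1+z_0^2)/(1-z_0^2)=a/\sqrt{a^2-1}$.

**Example 1** of [12] has $f(t)=\tan\frac{1+t}2$ and $a=\pi-1$. Uniformly in $K\geq1$,
$$\Theta_{n,K}=\exp\Big(-\frac{\pi-1}{\sqrt{\pi(\pi-2)}}\cdot\frac{n^3}{\pi^2K^2}\Big)+o(1).$$

**Example 3** of [12] has $f(t)=2/(3-t)$ and $a=3$. Uniformly in $K\geq1$,
$$\Theta_{n,K}=\exp\Big(-\frac3{\sqrt8}\cdot\frac{n^3}{\pi^2K^2}\Big)+o(1).$$

**Example 4** of [12] has $f(t)=4/(4+(1+t)^2)$. For $j\ge1$ we have $f_j=\operatorname{Re}(a_1z_1^j)$, with $a_1\ne0$ and $z_1$ not real. So $\eta_n\asymp|z_1|^n$, and Theorem 5.1(i)–(iii) apply.

In any of these examples, change the cost to $c_j=1/j+\mu/(j+1)$ with a fixed $\mu>0$, however small. Then $w$ is affine and nonconstant, so $q=1$. The threshold jumps from order $n^{3/2}$ to $n^2/(2\pi\ln n)$, and the choice $K=2n$ gives an unbounded program for all large $n$.

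These statements concern exact Fourier coefficients, as does the error theorem of [12], and they are limits as $n\to\infty$. They do not predict the entries in the tables of [12], which for these examples use small $n$ and coefficients computed by the FFT.

## 7 Conclusions

For one-sided approximation of analytic functions satisfying (b), we have determined the truncation factor that the trigonometric moment method needs, for every positive analytic cost density. Two effects compete. Truncating the constraints acts like shrinking the index set by the factor $1-n^2/(\pi K)^2$, and this produces the threshold $n^{3/2}$. The discarded coefficients can also be larger than the retained ones by a factor of about $e^{n^2/(\pi K)}$. Unless the reflected density is analytic, the objective detects them, and this produces the threshold $n^2/(2\pi q\ln n)$. We leave open the rate of convergence in Theorem 5.1 and the thresholds for functions $f$ of finite smoothness.
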